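# Online Greedy Descent is Universal on Strongly Convex Domains, but Not with Preset Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

On a smooth strongly convex domain, Online Lazy Gradient Descent is *universal*: its regret is $O(\sqrt N)$ against adversarial opponents and $O(\log N)$ against i.i.d opponents. We ask whether a greedy method can do the same. If the step sizes are preset and independent of the horizon, it cannot. For every regulariser and every schedule, Greedy Mirror Descent with $O(\sqrt N)$ adversarial regret has $\Omega(\sqrt N)$ pseudo-regret for almost every mean. However, Greedy Gradient Descent becomes universal once its step size responds to the length of each projection. It then has logarithmic regret even on sequences where the lazy algorithm has regret $\Theta(\sqrt N)$. We also show that preset steps suffice on polytopes, and that with a known horizon the best i.i.d rate for barrier regularisers is $\Theta(N^{1/4})$.

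## 1 Introduction

In online linear optimisation a player picks actions $x_1,x_2,\dots$ from a convex domain $X\subset\mathbb R^d$. After each action an opponent reveals a cost vector $a_n$ and charges $a_n\cdot x_n$. The player is judged by the regret $R_N=\max_{z\in X}\sum_{n\le N}a_n\cdot(x_n-z)$.

Gradient Descent for this game comes in two forms [19]. The *lazy* form adds up the cost vectors and projects a rescaled sum onto $X$. The *greedy* form steps from its last action, projects, and discards whatever the projection removed. Both have $O(\sqrt N)$ regret. Anderson and Leith [4] proved that on smooth strongly convex domains the lazy form also has $O(\log N)$ expected regret against i.i.d opponents. In their simulations the greedy form, with steps $\eta/\sqrt n$, stays at order $\sqrt N$.

That experiment tests one regulariser and one schedule, and so does not tell us whether laziness is needed. Could a different regulariser or different step sizes make the greedy method universal? We show that no regulariser and no schedule fixed in advance can do so, while the following feedback rule for the step size can.

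---

**Algorithm 1:** Greedy Gradient Descent with Overshoot Feedback

**Data:** An $m$-strongly convex domain $X$ of diameter $D$. Set $x_1=0$ and $\eta_1=D$.

**for** $n=1,2,\dots$ **do**

1. Play $x_n$ and receive $a_n$.
2. Set $x_{n+1}=\Pi_X(x_n-\eta_na_n)$ and $\nu_{n+1}=x_n-\eta_na_n-x_{n+1}$.
3. Set $\dfrac1{\eta_{n+1}}=\dfrac{1+m\|\nu_{n+1}\|}{\eta_n}+\dfrac{\eta_n}{D^2}$.

---

### Terminology and Notation

Norms and the projection $\Pi_X$ are Euclidean, and cost vectors have $\|a_n\|\le1$. The domain is compact and convex with diameter $D$, and has the origin in its interior. Its gauge is $\gamma(x)=\min\{t\ge0:x\in tX\}$ and its support function is $h(\theta)=\max_{x\in X}\theta\cdot x$.

Write $A_N$ for the supremum of $R_N$ over all cost sequences. It is nondecreasing, since sequences can be padded with zeros. For an i.i.d opponent with mean $a$, let $x^*$ minimise $a\cdot x$ on $X$. The pseudo-regret is $P_N=\sum_{n\le N}\mathbb E[a\cdot(x_n-x^*)]\le\mathbb E[R_N]$. An algorithm is **universal** if $A_N=O(\sqrt N)$, and $P_N=O(\log N)$ whenever $x^*$ is unique.

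A **regulariser** is a Legendre function $\psi$ with $\operatorname{int}X\subset\mathcal D:=\operatorname{int}\operatorname{dom}\psi$. Thus $\psi$ is closed and convex, it is differentiable and strictly convex on $\mathcal D$, and $\|\nabla\psi\|\to\infty$ at $\partial\mathcal D$. It is a **barrier** if $\mathcal D=\operatorname{int}X$. We subtract an affine function to make $\psi(0)=0$ and $\nabla\psi(0)=0$, and put
$$B(z,x)=\psi(z)-\psi(x)-\nabla\psi(x)\cdot(z-x),\qquad \Phi(\theta)=\max_{x\in X}\{\theta\cdot x-\psi(x)\}.$$
The maximiser $f(\theta)=\nabla\Phi(\theta)$ is continuous and monotone in $\theta$. It is the unique $x\in X\cap\mathcal D$ for which $\theta-\nabla\psi(x)$ lies in the normal cone of $X$ at $x$ [16, Sections 23–26].

**Greedy Mirror Descent** plays $x_1=0$ and $x_{n+1}=f(\nabla\psi(x_n)-\eta_na_n)$. The case $\psi=\|\cdot\|^2/2$ is Greedy Gradient Descent. The steps are **preset** if $\eta_1,\eta_2,\dots$ is a fixed infinite sequence of positive numbers, not necessarily monotone. Write $T_n=\eta_1+\dots+\eta_n$ and $\theta_n=\nabla\psi(x_n)$. Then
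$$\theta_{n+1}=\theta_n-\eta_na_n-\nu_{n+1},\tag{1}$$
where the **overshoot** $\nu_{n+1}$ is in the normal cone at $x_{n+1}$. Consequently, for $z\in X\cap\operatorname{dom}\psi$,
$$B(z,x_{n+1})=B(z,x_n)-B(x_{n+1},x_n)-(\eta_na_n+\nu_{n+1})\cdot(x_{n+1}-z),\tag{2}$$
$$(\theta_{n+1}-\theta_n)\cdot(x_{n+1}-x_n)\le\eta_n\|x_{n+1}-x_n\|.\tag{3}$$
The letters $c,K$ denote positive constants that do not depend on $n$ or $N$ and may change between lines.

### Summary of Contributions

We use the geometric hypotheses of [4], split into two parts.

**Assumption 1.** The domain is $m$-strongly convex. That is, for $x,z\in X$ and $t\in[0,1]$ it contains the ball about $(1-t)x+tz$ of radius $\frac m2t(1-t)\|x-z\|^2$.

Letting $t\to0$ shows that every $\nu$ in the normal cone at $x$ satisfies
$$\nu\cdot(x-z)\ge\tfrac m2\|\nu\|\,\|x-z\|^2\qquad(z\in X).\tag{4}$$
In particular $D\le2/m$.

**Assumption 2.** We have $d\ge2$ and $\partial X$ is $C^2$.

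Then the outward unit normal $\mathbf n(x)$ is Lipschitz. By Blaschke's rolling theorem there is $r>0$ such that $X$ contains the ball of radius $r$ about $x-r\mathbf n(x)$ for every $x\in\partial X$. We reduce $r$ so that $X$ also contains the ball of radius $r$ about the origin.

Theorem 1 says that Algorithm 1 is universal. Its logarithmic bound holds for individual sequences, and needs only the *range* of the partial sums to grow linearly.

Our main result is Theorem 2. It says that Greedy Mirror Descent with preset steps is never universal under Assumptions 1 and 2. More generally, for strongly convex regularisers, any bound $A_N=O(N^\beta)$ with $\beta<1$ forces $A_NP_N=\Omega(N)$.

The other results mark the limits of Theorem 2. Theorem 3 shows that the trade-off is attained, and that it disappears on polytopes. Theorem 4 shows that a known horizon changes it. For barriers the optimal trade-off becomes $A_N^3P_N^2\approx N^2$, up to logarithms.

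The difficulty in Theorem 2 is that $\psi$ is arbitrary. It need not have a Hessian, and one projection can move $\theta_n$ much further than $\eta_n$, so we cannot simply linearise near $x^*$. We instead use adversarial opponents to force some regularity on $\psi$. We then show that the noise which projections can remove is controlled by their total length.

## 2 Related Work

One line of work concerns fast rates for easy opponents. Huang et al [11] proved that Follow-the-Leader has logarithmic regret on smooth strongly convex domains if $\|a_1+\dots+a_n\|\ge\mu n$ for all $n$, and gave a matching lower bound. Molinaro [14] removed the smoothness assumption. Lazy Gradient Descent is universal on these domains [4] and on polytopes [3], whereas Greedy Gradient Descent with the usual steps fails on the simplex [2]. Tsuchiya and Ito [17] obtain both rates for convex losses, using algorithms designed to adapt to the curvature of the losses.

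Algorithm 1 combines two known ideas. Projection onto a strongly convex set is a strict contraction away from the set [6], and an inverse step size can accumulate observed curvature together with a balancing term [7]. Our observation is that the overshoot can serve as that curvature. Dekel et al [8] turn curvature of the domain into curvature of the losses in a different way, using hints.

A second line of work compares greedy and lazy methods. Orabona and Pál [15] show that Mirror Descent with decreasing steps can have linear regret or worse, for two particular regularisers with unbounded Bregman divergence. Fang et al [9] repair this by changing the update. Amir et al [1] separate the two entropic algorithms under corruption. Johnson et al [12] show that $O(\sqrt N)$ regret forces quadratic growth of a one-dimensional regulariser. Our Proposition 1 gives necessary conditions in the spirit of [12, 15] for all regularisers and all schedules.

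An error of order $\eta_n$ per turn is what classical stochastic approximation predicts for a smooth regulariser with regularly decaying steps. We know of no earlier result that excludes universality for the whole greedy family.

## 3 Universality with Overshoot Feedback

Let $\rho_n=\max_{i\le j\le n}\|a_i+\dots+a_j\|$, with $\rho_0=0$.

**Theorem 1.** Under Assumption 1, Algorithm 1 has decreasing step sizes and, for every cost sequence,
$$R_N\le\frac D2+\sum_{n=1}^N\min\left\{\frac D{\sqrt{2n-1}},\ \frac3{m\rho_{n-1}}\right\}.$$
In particular $A_N\le D/2+D\sqrt{2N}$. Against an i.i.d opponent with mean $a\ne0$,
$$\mathbb E[R_N]\le\frac{6\log N+20}{m\|a\|}.$$

On a curved domain each projection brings us closer to *every* comparator by a definite factor. Algorithm 1 spends this gain on a smaller step. Any sustained trend in the costs must either move the action or cause overshoot, and the action cannot move far.

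*Proof.* Put $\lambda_n=1/\eta_n$. For $z\in X$, inequality (4) gives
$$\|x_n-\eta_na_n-z\|^2=\|x_{n+1}+\nu_{n+1}-z\|^2\ge(1+m\|\nu_{n+1}\|)\|x_{n+1}-z\|^2.$$
Expand the left side, multiply by $\lambda_n$ and use the definition of $\lambda_{n+1}$ to get
$$2a_n\cdot(x_n-z)\le\lambda_n\|x_n-z\|^2-\lambda_{n+1}\|x_{n+1}-z\|^2+2\eta_n.$$
Hence $R_N\le D/2+\sum_{n\le N}\eta_n$. Since $\lambda_{n+1}^2\ge\lambda_n^2+2/D^2$, we have $\eta_n\le D/\sqrt{2n-1}$.

Next sum the identity $-a_n=\lambda_n(x_{n+1}-x_n)+\lambda_n\nu_{n+1}$ by parts:
$$-\sum_{n=i}^ja_n=\lambda_i(x_{j+1}-x_i)+\sum_{n=i+1}^j(\lambda_n-\lambda_{n-1})(x_{j+1}-x_n)+\sum_{n=i}^j\lambda_n\nu_{n+1}.$$
We have $\lambda_n\|\nu_{n+1}\|\le(\lambda_{n+1}-\lambda_n)/m$, so the right side has norm at most $(D+1/m)\lambda_{j+1}\le3\lambda_{j+1}/m$. Thus $\eta_n\le3/(m\rho_{n-1})$, which proves the first bound.

In the i.i.d case put $\mu=\|a\|$. Hoeffding's inequality for the variables $a_i\cdot a/\mu$ gives $\Pr(\rho_n<\mu n/2)\le e^{-n\mu^2/8}$. Therefore
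$$\mathbb E[R_N]\le\frac{3D}2+\sum_{n<N}\left(\frac6{m\mu n}+\frac D{\sqrt n}e^{-n\mu^2/8}\right)\le\frac{3D}2+\frac{6(1+\log N)}{m\mu}+\frac{D\sqrt{8\pi}}\mu.$$
Now use $D\le2/m$ and $\mu\le1$. $\square$

**Comparison with the lazy algorithm.** Take the unit ball, a unit vector $e$ and $N=4k$. Let the costs be $e,-e,0,-e$ in four blocks of length $k$. Then $\rho_n\ge n/4$, so Algorithm 1 has regret $O(\log N)$.

Lazy Gradient Descent plays $x_{n+1}=\Pi_X(-\eta n^{-1/2}\sum_{i\le n}a_i)$. Up to $O(1)$, its costs in the four blocks are $-k$, $k-\sqrt{2k}/(2\eta)$, $0$ and $-k+\sqrt{3k}/(2\eta)$. The best fixed action costs $-k$, so the lazy regret is $\Theta(\sqrt N)$ for every fixed $\eta$.

## 4 Lower Bound for Preset Step Sizes

**Theorem 2.** Under Assumptions 1 and 2, run Greedy Mirror Descent with any regulariser and any preset steps. Suppose that either

- (a) $A_N=O(\sqrt N)$, or
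- (b) $A_N=O(N^\beta)$ for some $\beta\in[1/2,1)$, and $\psi$ is strongly convex on $\operatorname{int}X$.

Then the following holds for almost every unit vector $u$. Every i.i.d opponent whose mean $a$ is a positive multiple of $-u$, and whose cost vectors are not almost surely parallel to $a$, gives
$$\mathbb E[a\cdot(x_N-x^*)]\ge c/A_N\qquad\text{for all large }N.$$
Hence $A_NP_N=\Omega(N)$. In case (a), $P_N=\Omega(\sqrt N)$.

The intuition is as follows. To follow an adversary, the algorithm needs steps of size at least about $1/A_N$. It also needs $\nabla\psi$ to be bounded. Otherwise the opponent drives $\theta_n$ far away using the early steps, and profits while the smaller late steps bring it back. Once $\nabla\psi$ is bounded, the recent noise displaces $\theta_n$ sideways by at least about $1/\sqrt{A_N}$. A regulariser can hide this displacement at a few boundary points, but convexity stops it from doing so on a set of positive measure.

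### 4.1 What the adversary forces

**Proposition 1.** Under the hypotheses of Theorem 2, we have $X\subset\mathcal D$ and $\psi$ is strongly convex on $X$.

The opponents below play zero on all turns that are not mentioned, which leaves the action unchanged. Let $\bar\eta_N$ be a median of the steps $\eta_n$ with $N/2<n\le N$. Call such a turn **long** if $\eta_n\ge\bar\eta_N$ and **short** if $\eta_n\le\bar\eta_N$. There are at least $N/4$ of each kind.

Choose $\delta>0$ such that $\|f(\theta)\|\le r/2$ whenever $\|\theta\|\le\delta$. Put $k_N=\lfloor2A_N/r\rfloor+1$. Since $A_N\ge r$, we have $k_N\le3A_N/r$.

**Lemma 1.** Fewer than $k_N$ of the first $N$ steps are at most $\delta/k_N$.

*Proof.* Otherwise play $-e$ on $k_N$ such turns, for a unit vector $e$. The actions have norm at most $r/2$, so the regret against $re$ is at least $k_Nr/2>A_N$. $\square$

**Lemma 2.** Let $N\ge40$. Suppose the opponent can bring the algorithm to $x\in\operatorname{int}X$ using $j$ nonzero cost vectors, with at least $N/8$ long turns still to come. Then, for $\theta=\nabla\psi(x)$ and each unit vector $e$,
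$$\min\Big\{\operatorname{dist}(x,\partial X),\ e\cdot\big(f(\theta+\tfrac12\bar\eta_Ne)-x\big)\Big\}\le\frac{160(A_N+Dj)}N.$$
If $\psi$ is a barrier, the second term in the minimum obeys this bound.

*Proof.* Write $x(s)=f(\theta+se)$, and let $\Delta\ge0$ be the second term. Let $s^*\in(0,\infty]$ be the first $s$ with $x(s)\in\partial X$. For finite $s\le s^*$ we have $\nabla\psi(x(s))=\theta+se$, using continuity at $s^*$.

Group the remaining long turns into at least $N/20$ consecutive pairs $n<n'$. For each pair put $t=\frac12\min\{\eta_n,\eta_{n'}\}\ge\bar\eta_N/2$. There are two kinds of pair.

If $t\le s^*$, play $-te/\eta_n$ and then $te/\eta_{n'}$. The action goes to $x(t)$ and returns to $x$. Against the midpoint $z$ of $x$ and $x(\bar\eta_N/2)$, the pair has regret
$$\frac t{\eta_n}e\cdot(z-x)+\frac t{\eta_{n'}}e\cdot(x(t)-z)\ge\frac\Delta4.$$
Indeed both inner products are at least $\Delta/2$ by monotonicity, and one coefficient equals $1/2$.

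If $t>s^*$, put $z=x(s^*)$. Play $-s^*e/\eta_n-\mathbf n(z)/2$ and then $s^*e/\eta_{n'}$. The action goes to $z$ and returns to $x$. Against $z$, the pair has regret at least $\frac12\mathbf n(z)\cdot(z-x)\ge\frac12\operatorname{dist}(x,\partial X)$.

Use only the more common kind of pair. The initial moves contribute at least $-Dj$ against any comparator, which gives the bound. For a barrier $s^*=\infty$, so only the first kind occurs. $\square$

The next two lemmas let the opponent steer without causing overshoot.

**Lemma 3.** For $x\in X\cap\mathcal D$ and $s>0$ there are $x'\in X\cap\mathcal D$ and $\|b\|\le1$ such that
$$\nabla\psi(x')=\nabla\psi(x)-sb,\qquad b\cdot x\ge b\cdot x'=r\gamma(x').$$
We call $x'$ the **pull** of $x$ of size $s$.

*Proof.* Let $x'$ minimise $B(\cdot,x)+sr\gamma$ over $\mathbb R^d$. Comparison with $x$ gives $\gamma(x')\le\gamma(x)\le1$. Optimality gives $x'\in\mathcal D$ and the first equation, with $b\in r\partial\gamma(x')$. Since $r\gamma$ is 1-Lipschitz and positively homogeneous, $\|b\|\le1$ and $b\cdot x'=r\gamma(x')$. The remaining inequality is monotonicity of $\nabla\psi$. $\square$

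**Lemma 4.** Let $x\in X\cap\mathcal D$ and $G=\|\nabla\psi(x)\|$. If $T_j>(1+4D/r)G$, the opponent can force $x_{j+1}=x$.

*Proof.* For small $s\in(0,1)$ we build a chain in $X\cap\mathcal D$ from $x$ to $0$, whose consecutive gradients differ by at most $s$. Suppose we are at $p\ne0$, with $\theta=\nabla\psi(p)$. Let $p'$ be its pull of size $s$.

- If $\gamma(p')\ge1/2$, move to $p'$. By (2), this reduces $\Phi(\theta)=B(0,p)$ by at least $sr/2$.
- Otherwise replace $\theta$ by $\tilde\theta=(1-s/\|\theta\|)_+\theta$ and move to $f(\tilde\theta)$. This does not increase $\Phi$, which is convex and minimised at $0$.

Initially $\Phi\le DG$, and always $\Phi\ge0$. So there are at most $2DG/(rs)$ moves of the first kind, and $\|\theta\|\le(1+2D/r)G$ throughout.

In a move of the second kind, $\|\tilde\theta-\nabla\psi(p')\|\le2s$ and $\gamma(p')<1/2$. Since $f$ is uniformly continuous on bounded sets, $f(\tilde\theta)$ is interior when $s$ is small. Its gradient is then $\tilde\theta$, as required. Each such move either reduces $\|\theta\|$ by $s$ or ends the chain. Hence the chain has at most $(1+4D/r)G/s+1$ links.

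The opponent follows the chain backwards. On turn $n$ it can skip $\lfloor\eta_n/s\rfloor$ links to a point $p$ by playing $(\theta_n-\nabla\psi(p))/\eta_n$. The first $j$ turns cover at least $T_j/s-j$ links, which is enough for small $s$. $\square$

*Proof of Proposition 1.* In case (a) put $\beta=1/2$. Lemma 1 gives $T_N\to\infty$, and $\bar\eta_N\ge cN^{-\beta}$ for large $N$.

*The steps decay polynomially.* Fix a unit vector $e$. The points $f(se)$ with $0\le s\le\delta$ are at distance at least $r/2$ from $\partial X$. They can all be reached in a fixed number of turns. Apply Lemma 2 at each multiple $s$ of $\bar\eta_N/2$ in $[0,\delta]$ and add the results. For large $N$,
$$e\cdot f(\delta e)\le K(1+2\delta/\bar\eta_N)N^{\beta-1}.$$
The left side is positive by strict convexity of $\psi$. Therefore
$$\bar\eta_N=O(N^{\beta-1}).\tag{5}$$

*The gradient is bounded.* Suppose $\nabla\psi$ is unbounded on $\operatorname{int}X$, so that its norm takes every nonnegative value there. Let $j=\lceil N^\beta\rceil$. By Lemma 4 the opponent can force $\|\theta_{j+1}\|=G:=T_j/(2+8D/r)$.

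On each short turn it then plays the vector $b$ from Lemma 3 with $s=\eta_n$. This changes $\theta_n$ by at most $\bar\eta_N$. It also gives regret at least $r/2$ against the origin, as long as $\|\theta_{n+1}\|>H_0:=\max_{X/2}\|\n\nabla\psi\|$. Thus
$$A_N+Dj\ge\frac r2\min\left\{\frac N4,\ \frac{G-H_0}{\bar\eta_N}-1\right\}.$$
The left side is $O(j)=o(N)$, and $G\to\infty$. So $T_j\le Kj\bar\eta_N$ for large $N$. Since $T_j\ge j\bar\eta_j/4$, we obtain $\bar\eta_N\ge c\,\bar\eta_{\lceil N^\beta\rceil}$.

Start from a large $N_0$ and put $N_{i+1}=\lfloor N_i^{1/\beta}\rfloor$, so that $\lceil N_{i+1}^\beta\rceil=N_i$. Then $\bar\eta_{N_i}\ge c^i\bar\eta_{N_0}$, while $N_i$ grows doubly exponentially. This contradicts (5). Hence $\nabla\psi$ is bounded on $\operatorname{int}X$, and the Legendre property gives $X\subset\mathcal D$.

*Strong convexity.* In case (b) this follows by continuity. In case (a), fix an interior point $x$ and put $\theta=\nabla\psi(x)$. By Lemma 4 it can be reached in a number of turns independent of $N$. Once $N$ is large enough, depending on $x$, Lemma 2 gives
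$$e\cdot\big(f(\theta+\tfrac12\bar\eta_Ne)-x\big)\le K/\sqrt N$$
for all unit vectors $e$, with $K$ independent of $x$. Since $\bar\eta_N\ge c/\sqrt N$, monotonicity gives $e\cdot(f(\theta+te)-x)\le K't$ for all small $t>0$, with $K'$ independent of $x$.

Integrating, we get $\Phi(\theta+v)\le\Phi(\theta)+v\cdot x+K'\|v\|^2/2$ for small $v$. For $z$ near $x$, take $v=(z-x)/K'$ and use $\Phi(\theta+v)\ge(\theta+v)\cdot z-\psi(z)$. This gives $B(z,x)\ge\|z-x\|^2/(2K')$.

So $\psi-\|\cdot\|^2/(2K')$ lies locally above its tangent plane at every interior point. It is therefore convex on $\operatorname{int}X$, and by continuity on $X$. $\square$

### 4.2 What the noise costs

Multiplying $\psi$ and the steps by the same constant does not change the actions. So from now on $\psi$ is 1-strongly convex on $X$, and $\delta$ refers to this scaling. Let $H=\max_X\|\nabla\psi\|$.

For a unit vector $u$, let $x^*$ be the boundary point with $\mathbf n(x^*)=u$, and let $\pi$ be the orthogonal projection onto $u^\perp$. Define
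$$\ell(x)=u\cdot(x^*-x),\qquad y(x)=\pi\big(\nabla\psi(x)-\nabla\psi(x^*)\big).$$

**Lemma 5.**

1. For every $u$ there is $\tau>0$ such that $\|x-x^*\|\le2\|y(x)\|$ for all $x\in\partial X$ with $\|x-x^*\|\le3\tau$.
2. For almost every $u$ there is $K$ such that $\|y(x)\|^2\le K\ell(x)$ for all $x\in X$.

*Proof.* Put $p=\nabla\psi(x)-\nabla\psi(x^*)$ and $y=y(x)$. A boundary point $x$ lies outside the open rolling ball at $x^*$, so $\ell(x)\le\|x-x^*\|^2/(2r)$. Hence
$$\|x-x^*\|^2\le p\cdot(x-x^*)\le\|y\|\,\|x-x^*\|+\frac{\|p\|}{2r}\|x-x^*\|^2.$$
Near $x^*$ we have $\|p\|\le r$, which proves part 1.

For part 2, let $\varphi$ be a local $C^2$ parametrisation of $\partial X$. Then
$$\psi(\varphi(s))=\max_{x\in X}\{\psi(x)+\nabla\psi(x)\cdot(\varphi(s)-x)\}$$
is a maximum of functions with locally uniformly bounded Hessians. So it is locally convex after adding a quadratic. Alexandrov's theorem says that a convex function has a second-order Taylor expansion almost everywhere.

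At a point $x^*$ with such an expansion, $B(\varphi(s),x^*)$ also has one, and attains its minimum value zero there. Thus $B(x,x^*)=O(\|x-x^*\|^2)$ on $\partial X$. By (4) there is $K_0$ such that
$$B(x,x^*)\le K_0\ell(x)\tag{6}$$
on $\partial X$, and by convexity this holds on all of $X$. The Lipschitz map $\mathbf n$ sends null sets to null sets, so (6) holds for almost every $u$.

Now let $y\ne0$ and put $t=\sqrt{8\ell(x)/m}$. By (4), $\|x-x^*\|\le t/2$. If $t>r$ then $\|y\|\le2H\le2Ht/r$. Otherwise the point
$$w=x^*+ty/\|y\|-(t^2/r)u$$
is in the rolling ball, and $\ell(w)=t^2/r$. The convex function $B(\cdot,x^*)$ is nonnegative and has gradient $p$ at $x$. So (6) gives
$$K_0\ell(w)\ge p\cdot(w-x)\ge\tfrac t2\|y\|-2H(\ell(x)+\ell(w)).$$
In both cases $\|y\|\le Kt$, as required. $\square$

**Lemma 6.** Let $u$ satisfy part 2 of Lemma 5, and take an opponent as in Theorem 2. Suppose $T_{N-1}\ge\tau$, and let $i$ be the largest index with $\eta_i+\dots+\eta_{N-1}\ge\tau$. Then
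$$\mathbb E\,\ell(x_N)\ge c\sum_{n=i}^{N-1}\min\{\eta_n,\tau\}^2.$$

*Proof.* Write $y_n=y(x_n)$. We have $\mathbb E[\pi a_n]=0$ and $\sigma^2:=\mathbb E\|\pi a_n\|^2\in(0,1]$. By (3), $\|x_{n+1}-x_n\|\le\eta_n$, so the action travels less than $\tau$ between turns $i+1$ and $N$.

Let $F$ be the event $\|x_{i+1}-x^*\|\le2\tau$. Outside $F$ we have $\ell(x_N)\ge m\tau^2/2$. The sum in the lemma is at most $2\tau^2$, so we may assume $\Pr(F^c)\le\sigma^2/8$.

On $F$, the actions $x_{i+1},\dots,x_N$ are within $3\tau$ of $x^*$. If $i\le n<N$ and $\nu_{n+1}\ne0$, then $x_{n+1}\in\partial X$. Part 1 of Lemma 5 gives
$$\|\pi\nu_{n+1}\|\le\|\nu_{n+1}\|\,\|\mathbf n(x_{n+1})-u\|\le\kappa\|\nu_{n+1}\|\,\|y_{n+1}\|,$$
where $\kappa$ is twice the Lipschitz constant of $\mathbf n$. So by (1), on $F$,
$$\|y_n-\eta_n\pi a_n\|\le(1+\kappa\|\nu_{n+1}\|)\,\|y_{n+1}\|\qquad(i\le n<N).\tag{7}$$

We treat turn $i$ separately, since its step may be large. Let $a_i'$ be an independent copy of $a_i$, and let $F'$ be the event $F$ with $a_i'$ in place of $a_i$. Using $\|v\|^2+\|v'\|^2\ge\frac12\|v-v'\|^2$, we get
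$$\mathbb E\big[1_F\|y_i-\eta_i\pi a_i\|^2\big]\ge\frac{\eta_i^2}4\mathbb E\big[1_{F\cap F'}\|\pi(a_i-a_i')\|^2\big]\ge\frac{\eta_i^2}4\big(2\sigma^2-8\Pr(F^c)\big)\ge\frac{\sigma^2\eta_i^2}4.$$
Since $\|\nu_{i+1}\|\le2H+\eta_i$, inequality (7) gives $\mathbb E[1_F\|y_{i+1}\|^2]\ge c\min\{\eta_i,\tau\}^2$.

For $i<n\le N$ define
$$Z_n=1_F\,\|y_n\|^2\prod_{l=i+2}^n(1+\kappa\|\nu_l\|)^2.$$
Each factor is determined before $a_n$ is drawn. For $n<N$, inequality (7) therefore gives
$$\mathbb E Z_{n+1}\ge\mathbb E Z_n+\sigma^2\eta_n^2\Pr(F).$$
Hence $\mathbb E Z_N\ge c\sum_{n=i}^{N-1}\min\{\eta_n,\tau\}^2$.

It remains to bound the product. Sum (2) with $z=0$ and use $\nu_l\cdot x_l\ge r\|\nu_l\|$ to get
$$r\sum_{l=i+2}^N\|\nu_l\|\le B(0,x_{i+1})+D\tau\le D(H+\tau).$$
So the product is at most $\exp(2\kappa D(H+\tau)/r)$. Part 2 of Lemma 5 now gives $Z_N\le K\ell(x_N)$. $\square$

*Proof of Theorem 2.* In the notation of Lemma 6, $\sum_{n=i}^{N-1}\min\{\eta_n,\tau\}\ge\tau$. Put $\delta'=\min\{\delta,\tau/2\}$. By Lemma 1, the steps of size at most $\delta'/k_N$ contribute at most $\tau/2$ to this sum. The others contribute at least $\tau/2$, and so
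$$\sum_{n=i}^{N-1}\min\{\eta_n,\tau\}^2\ge\frac{\tau\delta'}{2k_N}\ge\frac c{A_N}.$$
Apply Lemma 6 and use $a\cdot(x-x^*)=\|a\|\ell(x)$. Summing over turns gives $P_N=\Omega(N/A_N)$, because $A_n$ is nondecreasing. $\square$

For Greedy Gradient Descent, part 2 of Lemma 5 holds for every $u$ by (4). So the $\Omega(\sqrt N)$ growth seen in [4, Figure 2(b)] occurs for every nonzero mean, provided the noise is not parallel to it.

## 5 Tightness and Polytopes

Here we show that Theorem 2 has the right order, and that it depends on the boundary being curved.

**Theorem 3.**

1. Under Assumption 1, let $\beta\in[1/2,1)$. Greedy Gradient Descent with $\eta_n=n^{-\beta}$ has $A_N=O(N^\beta)$, and $P_N=O(N^{1-\beta})$ whenever $a\ne0$.
2. Let $X=\{x:s_1(x),\dots,s_J(x)\ge0\}$ be a polytope, where the $s_j$ are affine. Greedy Mirror Descent with $\psi=\frac34\sum_j|s_j|^{4/3}$ and $\eta_n=n^{-1/2}$ has $A_N=O(\sqrt N)$, and $P_N=O(1)$ whenever $x^*$ is unique.

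The regulariser in part 2 has bounded gradient but infinite curvature at each vertex. This is what convexity forbids at almost every point of a curved boundary. Both parts use a self-bounding argument, as in [10].

**Lemma 7.** Let $\eta_n=n^{-\beta}$ with $0<\beta<1$. Suppose that $B(x^*,x)\le Ka\cdot(x-x^*)$ on $X$, and that
$$\|x_{n+1}-x_n\|\le\tfrac12a\cdot(x_n-x^*)+\epsilon_n$$
for deterministic $\epsilon_n\ge0$. Then $P_N=O(1+\sum_{n\le N}\epsilon_n)$.

*Proof.* Divide (2) by $\eta_n$ and sum. For any costs and any $z\in X$,
$$\sum_{n\le N}a_n\cdot(x_n-z)\le\sum_{n\le N}\big(n^\beta-(n-1)^\beta\big)B(z,x_n)+\sum_{n\le N}\|x_{n+1}-x_n\|.\tag{8}$$
Take $z=x^*$ and expectations. Since $n^\beta-(n-1)^\beta\to0$, the first sum on the right is at most $O(1)+P_N/4$. The second is at most $P_N/2+\sum_{n\le N}\epsilon_n$. Rearrange. $\square$

*Proof of Theorem 3.* For part 1 we have $\|x_{n+1}-x_n\|\le\eta_n$, so (8) bounds $A_N$. By (4), Lemma 7 applies with $\epsilon_n=\eta_n$.

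For part 2, fix a vertex $v$. The $s_j$ that vanish at $v$ have gradients spanning $\mathbb R^d$, and satisfy $s_j(x)\le K\|x-v\|$. Also, for distinct $s,s'\ge0$,
$$(s'^{1/3}-s^{1/3})(s'-s)\ge\tfrac13\max\{s,s'\}^{-2/3}(s'-s)^2.$$
Therefore, for distinct $x,x'\in X$,
$$(\nabla\psi(x')-\nabla\psi(x))\cdot(x'-x)\ge c\,\frac{\|x'-x\|^2}{(\|x-v\|+\|x'-x\|)^{2/3}}.$$
Put $\Delta_n=\|x_{n+1}-x_n\|$. By (3),
$$\Delta_n\le K\eta_n(\|x_n-v\|+\Delta_n)^{2/3}.\tag{9}$$
In particular $\Delta_n=O(\eta_n)$, so (8) gives $A_N=O(\sqrt N)$.

A unique minimiser $x^*$ is a vertex. Writing $x$ as a convex combination of vertices shows that $a\cdot(x-x^*)\ge c\|x-x^*\|$. Since $\nabla\psi$ is bounded on $X$, the first hypothesis of Lemma 7 follows.

For each $\epsilon>0$, Young's inequality turns (9), with $v=x^*$, into $\Delta_n\le\epsilon\|x_n-x^*\|+K_\epsilon\eta_n^3$. For small $\epsilon$ this is the second hypothesis with $\epsilon_n=K_\epsilon n^{-3/2}$, which is summable. $\square$

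## 6 Known Horizon

By the bounded-gradient step of Proposition 1, no barrier with preset steps has $A_N=O(N^\beta)$ for any $\beta<1$. Barriers become useful when the regulariser and the steps may depend on $N$. There is then no overshoot, and $x_{n+1}=f(-\sum_{i\le n}\eta_ia_i)$.

Let $P_N^*$ be the supremum of $P_N$ over i.i.d opponents with $\|a\|\ge1/2$. In this section constants depend only on $X$.

**Theorem 4.** Under Assumptions 1 and 2, let $N$ be large and $\sqrt N\le A\le N^{2/3}$.

1. Every barrier and all steps $\eta_1,\dots,\eta_N>0$ with $A_N\le A$ have $P_N^*\ge cN/A^{3/2}$.
2. Some barrier and nonincreasing steps have $A_N\le KA$ and
$$P_N^*\le K\left(\frac N{A^{3/2}}+\log N\right)\left(1+\log\frac{A^2}N\right).$$

So the best rate compatible with $A_N=O(\sqrt N)$ is $P_N^*=\Theta(N^{1/4})$. Polylogarithmic $P_N^*$ first becomes possible at $A_N=N^{2/3}$, up to logarithms.

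To reach the boundary quickly, the algorithm must give large weight to a few early cost vectors. Their noise then stays in $\theta_n$, and the adversary limits how fast later turns may dilute it.

*Proof of part 1.* Rescale so that $\bar\eta_N=2$. Put $k=\lfloor4P_N^*/r\rfloor+1$ and $j=\lceil A\rceil$. The first turn alone gives $P_N^*\ge r/2$, so $k\le KP_N^*$. If $k>j/2$, then $P_N^*\ge cA$ and we are done. Assume $k\le j/2$.

*A lower bound for $T_k$.* For a unit vector $e$ and an integer $0\le s\le A$, the opponent can reach $f(se)$ in $s$ long turns. Adding the bounds from Lemma 2 gives $e\cdot f(se)\le KsA/N$. So $0\le\Phi\le Ks^2A/N$ on the ball of radius $s$. By convexity, $\|f\|\le2KsA/N$ on the ball of radius $s/2$.

It follows that $\|f(\theta)\|\le r/2$ whenever $\|\theta\|\le cN/A$. Each action of norm at most $r/2$ contributes at least $r/4$ to the pseudo-regret. The choice of $k$ therefore forces $T_k\ge cN/A$.

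*An upper bound for $T_j$.* Let the opponent play $-e$ on the first $j$ turns, and then $e$ on $\lfloor\min\{T_j/2,N/4\}\rfloor$ short turns. On the latter turns $\theta_n$ is a nonnegative multiple of $e$, so $e\cdot x_n\ge0$. Each gives regret at least $r$ against $-re$. The first $j$ turns contribute at least $-Dj$. Hence $T_j\le KA$.

*Two opponents that look alike.* Put $Q=\sum_{n\le k}\eta_n^2\ge T_k^2/k$ and $\epsilon=\sqrt Q/(32T_j)\le1/32$. For orthonormal $e_1,e_2$, let $u_\pm=e_1/2\pm\epsilon e_2$. Consider the costs $-u_\pm-\xi_ne_2$, where the $\xi_n$ are independent and uniform on $[-1/4,1/4]$.

For $k\le n\le j$, the action $x_{n+1}$ is a fixed function of $\pm\epsilon T_n+\sum_{i\le n}\eta_i\xi_i$. The random sum has a log-concave density with variance at least $Q/48$. A log-concave density on $\mathbb R$ is unimodal and bounded by the reciprocal of its standard deviation [13, Lemma 5.5]. So the two laws of $x_{n+1}$ have total variation distance at most $2\epsilon T_n\sqrt{48/Q}<1/2$.

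For any action, the two excess costs add up to at least
$$h(u_+)+h(u_-)-h(e_1)\ge r\big(\sqrt{1+4\epsilon^2}-1\big)\ge r\epsilon^2.$$
Here we bounded $h(u_\pm)$ below using the rolling ball at the point with normal $e_1$. Thus, on each of at least $j/2$ turns, the two expected excess costs add up to at least $r\epsilon^2/2$. We conclude that
$$P_N^*\ge cj\epsilon^2\ge\frac{cN^2}{A^3k}\ge\frac{cN^2}{A^3P_N^*}.\qquad\square$$

*Proof of part 2.* Put $\alpha=N/A$ and $k=\lceil N/A^{3/2}\rceil$. Define
$$\phi(t)=\frac{t^2}2+\frac{1-\sqrt{1-t^2}}N,\qquad \eta_n=1+\sqrt{\frac An}\,1_{n\le A}+\frac{8\alpha}{rk}\,1_{n\le k}.$$
Let $\psi=\alpha\phi(\gamma)$ on $X$, and $\psi=\infty$ elsewhere. The resulting algorithm shrinks a weighted leader towards the origin. Shrinking the leader was used on the ball in [11].

By (4), $\nabla h$ is Lipschitz on the unit sphere. So $h^2/2$ has Lipschitz gradient, and its conjugate $\gamma^2/2$ is strongly convex. Thus $\psi$ is a $c\alpha$-strongly convex barrier with $0\le\psi\le2\alpha$ on $X$. Since $\alpha^2/k\le Ak$, we have
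$$Q_n:=\sum_{i\le n}\eta_i^2\le3n+KA(k+\log N),\qquad Q_N=O(N).$$
By (2) and (3), for every $z\in X$,
$$\sum_{n\le N}\eta_na_n\cdot(x_n-z)\le2\alpha+KQ_N/\alpha=O(A).$$
Removing the weights costs at most $D\sum_n(\eta_n-1)=O(A)$. Hence $A_N=O(A)$.

Now take i.i.d costs and $n\ge k$. Put $v_n=T_n^{-1}\sum_{i\le n}\eta_ia_i$, so that $\mathbb E\|v_n-a\|^2\le Q_n/T_n^2$.

Suppose $\|v_n-a\|\le1/4$. Then $x_{n+1}=tp$, where $p$ minimises $v_n\cdot x$ on $X$ and
$$\phi'(t)=h(-T_nv_n)/\alpha\ge rT_n/(4\alpha)\ge2.$$
This implies $1-t\le N^{-2}$. Moreover, (4) and the optimality of $p$ give
$$\tfrac m4\|p-x^*\|^2\le a\cdot(p-x^*)\le\|v_n-a\|\,\|p-x^*\|.$$
So the excess cost is at most $4\|v_n-a\|^2/m+D/N^2$. If instead $\|v_n-a\|>1/4$, it is at most $D\le16D\|v_n-a\|^2$. Therefore
$$P_N^*\le Kk+K\sum_{n=k}^NQ_n/T_n^2.$$
For $n\ge k$ we have $T_n^2\ge c\max\{\alpha^2,An,n^2\}$. Splitting the sum at $\alpha^2/A$ and $A$ gives $\sum_{n\ge k}T_n^{-2}\le K(1+\log(A/\alpha))/A$. Also $\sum_{n\le N}n/T_n^2\le1+\log N$. Substitute the bound for $Q_n$ to finish. $\square$

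## 7 Conclusion

On a smooth strongly convex domain, no regulariser and no preset step sizes make Greedy Mirror Descent universal. Among strongly convex regularisers, the Euclidean one already gives the best trade-off between the adversarial and i.i.d exponents. Laziness is one way out, and feeding the overshoot back into the step size is another. The second covers sequences that the lazy algorithm does not, although it needs a lower bound on the curvature.

Two cases remain open. We have removed the strong convexity hypothesis on $\psi$ in Theorem 2 only when $A_N=O(\sqrt N)$. The known-horizon lower bound in Theorem 4 is proved only for barriers, and a horizon-dependent regulariser that allows overshoot might do better.
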